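# Debiasing Row-Sampled Ridge Regression: An Exact Threshold at $r(r+1)/2$ Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the bias of sketched ridge regression can be when the sketch consists of $s$ independently sampled rows and the estimator is arbitrary. Let $A\in\mathbb R^{n\times r}$ have full column rank. For leverage score sampling, an exactly unbiased estimator with uniformly bounded risk exists if and only if $s\ge r(r+1)/2$. The same number of rows gives an unbiased estimator of every smooth function of $A^\top A$. With about $r^3\log r$ rows, zero bias is compatible with the optimal risk $\sqrt{r/s}$. These results depend on the sampling probabilities being exact. For uniform sampling over matrices of coherence at most $\mu$, with any $\mu>r$, no sketch size allows zero bias. For $\mu\ge r+1$ and large $s$, the least bias at bounded risk is $\exp(-\Theta(s/\mu))$.

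## 1 Introduction

Row sampling is among the simplest ways to reduce the size of the ridge problem $\min_x\|Ax-b\|_2^2+\gamma\|x\|_2^2$. One draws $s$ rows of $[A\ b]$ independently, rescales them, and solves the smaller problem. Matrix inversion is nonlinear, so the answer is biased, and averaging over independent sketches leaves this bias in place.

Liu and Schäfer (2026) treat the sketched solution as a plug-in estimator of a function of a second-moment matrix. For uniform and leverage score sampling, they show that a linear combination of $m$ plug-in estimators has bias $O(s^{-(m+1)/2})$. They leave lower bounds open, as well as risk bounds for non-Gaussian sketches. This work studies the limits of all estimators based on these two sampling schemes.

### 1.1 Motivation

Since every polynomial rate of bias decay is attainable, the next question is whether the bias can vanish at a finite sketch size. For Gaussian sketches this is easy. Adding Gaussian noise to $SA$ produces a sketch of $A$ with $\sqrt\gamma I$ appended, and the inverse Wishart formula gives an unbiased estimator from $r+2$ rows.

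For row sampling one expects a negative answer. The mean of any estimator is a polynomial of degree $s$ in the distribution of a sampled row (Halmos, 1946), whereas the ridge solution is a rational function of that distribution. This reasoning is correct for uniform sampling. It fails for leverage score sampling, because the rescaled rows lie on an ellipsoid determined by $A^\top A$. We show that this constraint removes the obstruction, and we find the exact sketch size at which it does so.

### 1.2 Related work

Exact unbiasedness in row sampling has been obtained by making the rows dependent. Examples are volume sampling (Dereziński and Warmuth, 2017), its rescaled versions (Dereziński et al., 2022), and determinantal sketches for regularized problems (Dereziński et al., 2020). Some of these samplers start from independent leverage score samples, but they use a random number of draws and further knowledge of $A^\top A$. Our rows are independent, their number is fixed, and our estimator of the inverse sees only $SA$. The first of our two update rules is modeled on the volume weight in these works.

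For independent rows, Dereziński et al. (2021) showed that no scalar rescaling removes the inversion bias of approximate leverage score sampling. Niu et al. (2025) found that scalar debiasing works better with exact scores than with approximate ones, and proposed a finer correction. These are the closest antecedents of our results. They concern particular estimators, whose bias bounds decay polynomially in $s$.

We borrow several classical ideas. Hoeffding (1977) described the statistics that have mean zero under moment constraints. The link between equal leverage and determinant maximization is due to Kiefer and Wolfowitz (1960). Analytic centers and local norms come from interior point theory (Nesterov and Nemirovskii, 1994). For variance control we precondition the stochastic Neumann series of Agarwal et al. (2017). The two-constants theorem, used in Appendix F, also appears in minimax estimation, for example in Lu (2026).

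### 1.3 Notation

**Matrices and vectors.** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb S^r_{++}$ is the positive definite cone. Throughout, $\gamma>0$ and
$$G=A^\top A,\quad \Theta_*=G^{-1},\quad H=G+\gamma I,\quad x^*=H^{-1}A^\top b,\quad \kappa=\frac{\|H\|}\gamma,\quad N=\frac{r(r+1)}2 .$$
We put $\|x\|_H^2=x^\top Hx$, so that $\|x-x^*\|_H^2$ is the excess ridge objective at $x$.

**Constants.** The letters $c,C$ denote positive absolute constants, unless a dependence is stated. They may change from line to line.

### 1.4 Outline and contributions

1. Section 2 defines the estimators we allow and describes the ellipsoid constraint.
2. Section 3 shows that $N$ rows are necessary and sufficient for exact debiasing under leverage score sampling.
3. Section 4 gives an exactly unbiased estimator with risk $O(\sqrt{r/s})$.
4. Section 5 determines the order of the best bias exponent for uniform sampling.

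Proofs are in the appendices.

## 2 Row Sampling as an Estimation Problem

### 2.1 Sketches and estimators

Let $a_i^\top$ be the rows of $A$, with leverage scores $\ell_i=a_i^\top\Theta_*a_i$. Draw indices $i_1,\dots,i_s$ independently with probabilities $p_i$, and set
$$z_t=a_{i_t}/\sqrt{p_{i_t}},\qquad y_t=b_{i_t}/\sqrt{p_{i_t}} .$$
Up to the factor $\sqrt s$, these are the rows of $SA$ and $Sb$. Uniform sampling has $p_i=1/n$, and leverage score sampling has $p_i=\ell_i/r$. In both cases
$$\mathbb Ez_tz_t^\top=G,\qquad \mathbb Ez_ty_t=A^\top b,\qquad \mathbb Ey_t^2\le\|b\|_2^2 .$$

A *classic estimator* is a Borel function of $(S,SA,Sb)$ and of independent randomness. A *Hessian estimator* receives $A^\top b$ in place of $Sb$. The lower bounds allow the estimator to use $S$ and $n$. Our constructions use neither.

Let $\mathcal C_n$ be the set of pairs $(A,b)$ with $A\in\mathbb R^{n\times r}$ of full column rank, $\|A\|\le1$ and $\|b\|_2\le1$. For $\mu\ge r$, let $\mathcal C_n(\mu)$ be the subset with coherence $n\max_i\ell_i\le\mu$. On $\mathcal C_n(r)$ all leverage scores are equal, and the two sampling schemes coincide. An estimator is *$M$-bounded* on a class if $\mathbb E\|\hat x\|_2^2\le M^2$ throughout the class.

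### 2.2 Leverage score samples lie on an ellipsoid

Under leverage score sampling, $z_t^\top\Theta_*z_t=r$ for every $t$. After $j$ rows we therefore know that $\Theta_*$ belongs to the *fiber*
$$\mathcal A_j=\{\Theta\succ0:\ z_t^\top\Theta z_t=r\ \text{ for } t\le j\}.$$
Its tangent space is the orthogonal complement $W_j^\perp$ of $W_j=\operatorname{span}\{z_tz_t^\top:t\le j\}$ in the symmetric matrices.

If $\dim W_j=N$, the sketch determines $G$. This alone does not give an unbiased estimator, because the sketch may repeat a single row. Moreover, if the rows of $A$ are parallel to the coordinate axes, then $\dim W_j\le r$ for all $j$. A single rule has to handle every such degeneracy, for every $A$.

## 3 The Threshold for Exact Debiasing

**Theorem 3.1.** *Let $f$ be a smooth map from $\mathbb S^r_{++}$ to a finite-dimensional normed space. There is a Borel function $\hat f$ of $z_1,\dots,z_N$ such that, under leverage score sampling from any $A$ of full column rank,*
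$$\mathbb E[\hat f\mid z_1,y_1]=f(\Theta_*).$$
*For $f_\gamma(\Theta)=(\Theta^{-1}+\gamma I)^{-1}$, we have $\|\hat f_\gamma\|\le(2r)^{CN}/\gamma$.*

Thus $\hat f_\gamma z_1y_1$ is an unbiased classic estimator of $x^*$, and $\hat f_\gamma A^\top b$ is an unbiased Hessian estimator. The choice $f(\Theta)=\Theta$ gives unbiased estimators of $(A^\top A)^{-1}$ and of the ordinary least squares solution, although we claim no uniform bound for these.

The proof builds functions $F_j$ on the fibers $\mathcal A_j$ so that $F_j(\Theta_*)$ is a martingale. Each new row either lowers the dimension of the fiber or makes the function constant. After $N$ rows, $F_N(\Theta_*)$ is known, even when $\Theta_*$ is not.

The next theorem shows that not one row can be saved, even on well-conditioned matrices with equal leverage scores.

**Theorem 3.2.** *Let $1\le s<N$. There is $\varepsilon_0=\varepsilon_0(r,s,\gamma)>0$ with the following property. For every $M$ and all $n\ge n_0(r,s,\gamma,M)$, every classic or Hessian estimator that is $M$-bounded on $\mathcal C_n(r)$ satisfies*
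$$\sup_{(A,b)\in\mathcal C_n(r)}\|\mathbb E\hat x-x^*\|_\infty\ge\varepsilon_0 .$$

The constant $\varepsilon_0$ does not depend on $M$, so a larger variance budget does not help. The idea is that an estimable function must agree, on each fiber, with a polynomial of degree $s$ in $\Theta^{-1}$. For $s<N$ the fibers contain line segments, and along these the ridge solution has a pole that no such polynomial has.

**Corollary 3.3.** *Under leverage score sampling, there exist $M<\infty$ and, for every $n$, an unbiased estimator that is $M$-bounded on $\mathcal C_n$, if and only if $s\ge r(r+1)/2$. This holds for classic and for Hessian estimators.*

## 4 Exact Debiasing with Optimal Risk

The bound on $\hat f_\gamma$ in Theorem 3.1 is very large. A polynomial number of additional rows removes this cost.

**Theorem 4.1.** *Under leverage score sampling with $s\ge Cr^3\log(2r)$, there are classic and Hessian estimators, depending only on $r,s,\gamma$, that satisfy $\mathbb E\hat x=x^*$ for all $(A,b)$. If also $s\ge Cr\log\kappa$, then*
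$$\mathbb E\|\hat x-x^*\|_H^2\le C\,\frac rs\,\|b\|_2^2 .$$

Consequently, the average of $q$ independent copies has expected excess objective at most $Cr\|b\|_2^2/(qs)$, for every $q$.

For classic estimators the order $r/s$ is optimal, even for one coordinate. Let $A$ consist of $n/r$ copies of $\sqrt{r/n}\,I$. On the rows parallel to $e_1$, let $\sqrt{n/r}\,b_i$ be independent signs with mean $\pm\frac14\sqrt{r/s}$, and let $b_i=0$ elsewhere. The sketch sees at most $s/r$ of these signs on average, so the two hypotheses have bounded Kullback–Leibler divergence. As $n\to\infty$, Le Cam's two-point bound gives worst-case mean squared error at least $c(1+\gamma)^{-2}r/s$ for $x_1^*$.

## 5 Uniform Sampling

At coherence $\mu=r$, uniform sampling is leverage score sampling, and Theorem 3.1 applies. Any slack in the coherence changes the answer.

**Theorem 5.1.** *Consider uniform sampling with $\mu>r$, and either classic or Hessian estimators.*

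*(a) Fix $s\ge1$ and $M\ge1$. For all large $n$, every estimator that is $M$-bounded on $\mathcal C_n(\mu)$ has worst-case bias $\sup\|\mathbb E\hat x-x^*\|_\infty\ge\varepsilon_1(r,s,\mu,\gamma)>0$ on that class. If $\mu\ge r+1$, this bias is also at least*
$$c_\gamma M^{-C_\gamma}\exp(-C_\gamma s/\mu),$$
*where $c_\gamma,C_\gamma>0$ depend only on $\gamma$.*

*(b) There is an estimator such that, whenever $n\max_i\ell_i\le\mu$ and $s\ge C\mu\log(2r\kappa)$,*
$$\|\mathbb E\hat x-x^*\|_H\le e^{-cs/\mu}\|b\|_2,\qquad \mathbb E\|\hat x-x^*\|_H^2\le C\frac\mu s\|b\|_2^2 .$$

Hence, for fixed $\gamma$ and a sufficiently large fixed $M$, the least bias is $\exp(-\Theta(s/\mu))$ when $\mu\ge r+1$ and $s\ge C_\gamma\mu\log(2r)$. At $\mu=r+1$, the sampling probabilities fall short of $\ell_i/r$ by a factor of at most $1+1/r$.

## 6 Conclusions and Open Questions

For leverage score sampling, polynomial bias bounds can be improved all the way to zero, and this happens exactly at $r(r+1)/2$ rows. For uniform sampling at bounded risk, they can be improved to exponential decay and no further.

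These results concern the information in the sketch. We do not give a polynomial-time implementation of the unbiased estimators, and exact leverage scores are expensive in general. We also do not quantify $\varepsilon_0$. It remains open whether zero bias and risk $O(\sqrt{r/s})$ can be achieved together with $O(r^2)$ rows.

## A Organization of the Appendices

Appendix B sets up derivative bounds that are uniform over all fibers. Appendices C and D prove the two sides of the threshold. Appendix E proves the risk bounds, and Appendix F proves the lower bound for uniform sampling.

## B Smoothness on the Fibers

For $\Theta\succ0$ and a real or complex symmetric matrix $K$, let $\|K\|_\Theta=\|\Theta^{-1/2}K\Theta^{-1/2}\|_F$. We use two elementary facts:
$$\Theta'\succeq t\Theta\ \Longrightarrow\ t\|K\|_{\Theta'}\le\|K\|_\Theta, \tag{1}$$
$$\|K\|_\Theta\le\rho<1\ \Longrightarrow\ (\Theta+K)^{-1}=\Theta^{-1/2}(I+X)\Theta^{-1/2}\ \text{ with }\ \|X\|\le\frac\rho{1-\rho}. \tag{2}$$

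A smooth map $F$ on a fiber has *type $(M,\Lambda)$ to order $k$ at $\Theta$* if
$$\|D^iF(\Theta)[K_1,\dots,K_i]\|\le M\Lambda^i\prod_{l=1}^i\|K_l\|_\Theta$$
for $0\le i\le k$ and all tangent directions $K_l$. The order is $N$ unless stated otherwise.

For $B\succeq0$, put $d_B(\Theta)=\|B^{1/2}\Theta B^{1/2}-I\|_F$. If $d_B(\Theta)\le1/8$, then $B$ is invertible and
$$\|B^{1/2}KB^{1/2}\|_F\le\tfrac98\|K\|_\Theta. \tag{3}$$
Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/100]$ and $0$ on $[1/64,\infty)$, with $|\omega^{(i)}|\le C^i(i!)^2$. The usual construction from $e^{-1/x}$ has this property. Set $\chi_B=\omega(d_B^2)$. Let $\Lambda_0=C_0N^3$, with $C_0$ a large absolute constant.

**Lemma B.1.**

1. *A product of maps of types $(M_1,\Lambda_1)$ and $(M_2,\Lambda_2)$ has type $(M_1M_2,\Lambda_1+\Lambda_2)$.*
2. *If $K\mapsto F(\Theta+K)$ is holomorphic and bounded by $M$ on the complex ball $\|K\|_\Theta\le\rho$, then $F$ has type $(M,N/\rho)$ at $\Theta$.*
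3. *The functions $\chi_B$ and $1-\chi_B$ have type $(1,\Lambda_0)$ everywhere.*
4. *The map $f_\gamma$ has type $(2/\gamma,4N)$ everywhere.*

*Proof.* Part 1 is the Leibniz rule. For part 2, take unit directions $K_l$ and apply Cauchy's formula to $F(\Theta+\sum_{l\le i}t_lK_l)$ on the polydisc $|t_l|\le\rho/i$.

For part 3, only points with $d_B\le1/8$ matter. There, (3) bounds the first two derivatives of the quadratic $d_B^2$ by $3$. The chain rule for the $i$th derivative of $\chi_B$ has at most $N^i$ terms, each at most $(CN^2)^i$.

For part 4, let $\|K\|_\Theta\le1/4$ and $B=\Theta^{-1}+\gamma I$. By (2), $(\Theta+K)^{-1}+\gamma I=B^{1/2}(I+X')B^{1/2}$ with $\|X'\|\le1/3$. Its inverse has norm at most $2/\gamma$, so part 2 applies. ∎

## C Proof of Theorem 3.1

Given a smooth $F$ on $\mathcal A_j$ and a new row $z=z_{j+1}$, we define a smooth $F^+$ on $\mathcal A_{j+1}$.

**Rule I: $z_1,\dots,z_j$ do not span $\mathbb R^r$.** Let $P$ be the orthogonal projection onto the complement of their span, and set
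$$F^+(\Theta)=\frac{z^\top Pz}{\operatorname{tr}(P\Theta^{-1})}\,F(\Theta).$$

**Rule II: they span $\mathbb R^r$.** The fiber is then bounded, and $\log\det$ has a unique maximizer $\hat\Theta$ on it, called the *center*. Put $\hat G=\hat\Theta^{-1}$. Optimality gives $\operatorname{tr}(\hat GK)=0$ for $K\in W_j^\perp$. In particular $\operatorname{tr}(\hat G\Theta)=r$ on $\mathcal A_j$. If $\lambda_i$ are the eigenvalues of $\hat G\Theta$, it follows that on $\mathcal A_j$
$$J(\Theta):=\operatorname{tr}(\hat\Theta\Theta^{-1})-r=\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge\frac{\Delta^2}{1+\Delta}. \tag{4}$$
Here $\Delta$ may be either $d_{\hat G}(\Theta)$ or $\|\hat\Theta-\Theta\|_\Theta$, since the sum is invariant under $\lambda_i\mapsto1/\lambda_i$.

Define
$$\phi(\Theta)=\frac{z^\top\hat\Theta z-r}{J(\Theta)},\qquad \bar F(\Theta)=\int_0^1DF\big((1-t)\hat\Theta+t\Theta\big)\,dt .$$
Let $Y(\Theta)\in W_j^\perp$ be the solution of
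$$\operatorname{tr}(\Theta^{-1}Y\hat GK)=-z^\top Kz\qquad\text{for all }K\in W_j^\perp. \tag{5}$$
It exists and is unique because the left side is a positive definite symmetric form in $(Y,K)$. With $\chi=\chi_{\hat G}$, set
$$F^+=F(\hat\Theta)+\chi\,\bar F[Y]+(1-\chi)\,\phi\,\big(F-F(\hat\Theta)\big). \tag{6}$$
The only singularity of $\phi$ on the fiber is at $\hat\Theta$, and $1-\chi$ vanishes near that point. So $F^+$ is smooth. Both rules are linear in $F$, and Rule II fixes constants.

**Lemma C.1.**

1. *Conditionally on the past, $\mathbb EF^+(\Theta_*)=F(\Theta_*)$.*
2. *If $zz^\top\in W_j$, then $F^+$ is zero under Rule I and constant under Rule II.*
3. *Let $\Lambda\ge1$ and $1\le k\le N$. If $F$ has type $(M,\Lambda)$ to order $k$ on $\mathcal A_j$, then $F^+$ has type $(500r^2\Lambda M,\ \Lambda+2\Lambda_0)$ to order $k-1$ on $\mathcal A_{j+1}$. Under Rule II, this remains true if both fibers are intersected with an open convex set containing $\hat\Theta$.*

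*Proof.* Part 1 is immediate for Rule I. For Rule II, $\mathbb E\phi(\Theta_*)=1$ whenever $\Theta_*\ne\hat\Theta$. For $K\in W_j^\perp$,
$$-\mathbb Ez^\top Kz=\operatorname{tr}\big((\hat G-G)K\big)=\operatorname{tr}\big(G(\Theta_*-\hat\Theta)\hat GK\big).$$
So (5) gives $\mathbb EY(\Theta_*)=\Theta_*-\hat\Theta$. Since $\bar F(\Theta_*)[\Theta_*-\hat\Theta]=F(\Theta_*)-F(\hat\Theta)$, the claim follows from (6).

For part 2, the hypothesis says that $z^\top Kz=0$ for all $K\in W_j^\perp$. Under Rule I, take $K=P$. Under Rule II we get $Y=0$, and the choice $K=\hat\Theta-\Theta$ with $\Theta\in\mathcal A_{j+1}$ gives $\phi=0$.

For part 3, fix $\Theta\in\mathcal A_{j+1}$, so that $zz^\top\preceq r\Theta^{-1}$. By (2), the multiplier in Rule I is bounded by $2r$ on the complex ball of radius $1/4$. Lemma B.1 then gives the claim. For Rule II we treat the two nonconstant terms in (6).

*The last term.* We may assume $d_{\hat G}(\Theta)\ge1/10$. Then (4) gives $J\ge1/110$, so $J+r\le111rJ$. The numerator of $\phi$ has absolute value at most $r(J+r)$. On the complex ball of radius $\rho=1/(444r)$, (2) shows that $J$ changes by at most $2\rho(J+r)\le J/2$. Hence $\phi$ has type $(222r^2,\Lambda_0)$, and the last term has type $(444r^2M,\Lambda+2\Lambda_0)$.

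*The middle term.* We may assume $d_{\hat G}(\Theta)\le1/8$. Rule II and the local norms are invariant under congruence, so we take $\hat\Theta=I$. Then $\|z\|_2^2\le8r/7$. On the complex ball of radius $1/9$ about $\Theta$, (3) and (2) show that the form in (5) differs from $\operatorname{tr}(YK)$ by at most $1/3$ in norm. Thus $\|Y\|_F\le2r$ there, and $Y$ has type $(2r,\Lambda_0)$.

Next let $\Theta_t=(1-t)I+t\Theta$. Then $\Theta_t\succeq t\Theta$ and $\Theta_t\succeq\frac78I$, and
$$D^i\bar F(\Theta)=\int_0^1t^iD^{i+1}F(\Theta_t)\,dt.$$
By (1), the factor $t^i$ absorbs the change of local norm in $i$ of the directions. The remaining direction costs a factor $8/7$ in Frobenius norm. So $\bar F$ has type $(\frac87M\Lambda,\Lambda)$ to order $k-1$, and the middle term has type $(3rM\Lambda,\Lambda+2\Lambda_0)$.

Adding the three terms proves the bound. We used $F$ and its derivatives only on the segment from $\hat\Theta$ to $\Theta$, which gives the local version. ∎

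**Proposition C.2.** *Let $j\ge1$, and let $F$ be a smooth map on $\mathcal A_j$. Apply the rules with $N-1$ fresh rows. The final function is a constant $\mathsf U(F)$, which is linear in $F$ and has conditional mean $F(\Theta_*)$. If $F$ has type $(M,2\Lambda_0)$ on $\mathcal A_j$, then*
$$\|\mathsf U(F)\|\le(2r)^{CN}M. \tag{7}$$
*If $z_1,\dots,z_j$ span $\mathbb R^r$, then $\mathsf U$ fixes constants. In that case (7) requires the type bound only within an open convex set that contains $\Theta_*$ and all the centers used.*

*Proof.* If some fresh row fails to enlarge $W$, the function becomes constant by Lemma C.1(2). It stays constant, because both rules fix zero and Rule II fixes all constants. Otherwise $\dim W$ reaches $N$, and the fiber is a single point.

The mean follows from Lemma C.1(1). Iterating Lemma C.1(3) gives the bound $(1000r^2N\Lambda_0)^{N}M$, which is (7), together with its local version. ∎

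To prove Theorem 3.1, take $j=1$ and $\hat f=\mathsf U(f|_{\mathcal A_1})$. Lemma B.1(4) gives the bound for $f_\gamma$. On samples with an empty fiber, which never occur, set $\hat f=0$. Each operation in the construction preserves joint Borel measurability in $\Theta$ and the rows. ∎

## D Proof of Theorem 3.2

Here $r\ge2$, since $1\le s<N$. Let $\mathcal O=\{\Theta:I\prec\Theta\prec3I\}$. We use matrices with $A^\top A=\Theta^{-1}$ and $\Theta\in\mathcal O$. For classic estimators take $b=Ae_1$. For Hessian estimators take $b=A\Theta e_1/2$, so that $A^\top b=e_1/2$. In both cases $\|b\|_2\le1$, and the input to the estimator is a function of $(S,SA)$. The target $x_1^*$ equals, respectively,
$$f(\Theta)=e_1^\top(I+\gamma\Theta)^{-1}e_1\qquad\text{or}\qquad f(\Theta)=\tfrac12e_1^\top\Theta(I+\gamma\Theta)^{-1}e_1 .$$

Let $\mathcal E_\Theta=\{z:z^\top\Theta z=r\}$. Call a finite signed measure $\nu$ on $\mathcal E_\Theta$ *balanced* if $\int(zz^\top-\Theta^{-1})\,d\nu=0$. We write $\|\nu\|$ for its total variation norm. Suppose that $\hat x$ is $M$-bounded and has bias at most $\varepsilon$ on $\mathcal C_n(r)$.

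**Lemma D.1.** *There is a sequence $\tau_n\to0$, depending only on $r$ and $s$, such that the following holds for large $n$. There is a symmetric Borel function $g:(\mathbb R^r)^s\to\mathbb R$ such that, for every $\Theta\in\mathcal O$ and every balanced probability measure $\pi$ on $\mathcal E_\Theta$,*
$$\int g^2\,d\pi^{\otimes s}\le2M^2,\qquad \Big|\int g\,d\pi^{\otimes s}-f(\Theta)\Big|\le\varepsilon':=\varepsilon+2M\sqrt{\tau_n}.$$

*Proof.* A positive semidefinite $r\times r$ matrix with integer trace $k\ge r$ is a sum of $k$ rank-one orthogonal projections (Fillmore, 1969).

Let $k=\lceil n^{3/4}\rceil$, and draw $w_1,\dots,w_{n-k}$ independently from $\pi$. The matrix
$$nI-\sum_i\Theta^{1/2}w_iw_i^\top\Theta^{1/2}$$
has trace $kr$ and mean $kI$. By Chebyshev's inequality in Frobenius norm, it is positive semidefinite with probability $1-O(r^2n/k^2)$. For large $n$ this also holds conditionally on any values of any $s$ of the vectors.

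On that event, Fillmore's theorem supplies $k$ more points of $\mathcal E_\Theta$ such that $\sum_{i\le n}w_iw_i^\top=n\Theta^{-1}$. The choice can be made semialgebraically, hence measurably. Off the event, use a fixed list of $n$ points with this property. Permute the list uniformly at random, and let $A$ have rows $w_i^\top/\sqrt n$. Then $A^\top A=\Theta^{-1}$, and every leverage score is $r/n$.

Let $\mathbb P_0$ be the law under which the indices form a uniform tuple of distinct elements and, independently, $(z_1,\dots,z_s)\sim\pi^{\otimes s}$. With probability tending to one, the actual sample consists of distinct members of the first $n-k$ vectors. By the conditional bound above, the actual law can be written as $(1-\tau_n)\mathbb P_0+\tau_n\mathbb P_1$ for some law $\mathbb P_1$, with $\tau_n\to0$ uniformly in $\Theta$ and $\pi$. Once $\tau_n\le1/2$, $M$-boundedness and Cauchy–Schwarz give
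$$\mathbb E_0\hat x_1^2\le\frac{M^2}{1-\tau_n},\qquad|\mathbb E\hat x_1-\mathbb E_0\hat x_1|\le2M\sqrt{\tau_n}. \tag{8}$$
Let $g$ be the average of $\hat x_1$ over distinct indices, internal randomness and the order of the rows. Put $g=0$ where this average is not absolutely convergent. This function depends on neither $\Theta$ nor $\pi$. ∎

**Lemma D.2.** *For balanced signed measures $\nu_1,\dots,\nu_s$ on $\mathcal E_\Theta$,*
$$\Big|\int\big(g-f(\Theta)\big)\,d\nu_1\cdots d\nu_s\Big|\le(6er)^s\varepsilon'\prod_i\|\nu_i\| .$$

*Proof.* Suppose first that the $\nu_i$ are probability measures. By polarization, the integral equals
$$\frac1{s!}\sum_{\emptyset\ne T\subseteq\{1,\dots,s\}}(-1)^{s-|T|}\int\big(g-f(\Theta)\big)\,d\Big(\sum_{i\in T}\nu_i\Big)^{\otimes s}.$$
Lemma D.1 bounds this by $2^ss^s\varepsilon'/s!\le(2e)^s\varepsilon'$.

Now let $\nu=\nu_+-\nu_-$ be balanced. The matrix $r\|\nu_-\|\Theta^{-1}-\int zz^\top d\nu_-$ is positive semidefinite, so it is the second moment of a positive measure $\nu_0$ on $\mathcal E_\Theta$. A measure on $\mathcal E_\Theta$ with second moment $a\Theta^{-1}$ has mass $a$. Hence $\nu_++\nu_0$ and $\nu_-+\nu_0$ are positive and balanced, with combined mass at most $3r\|\nu\|$. Multilinearity completes the proof. ∎

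**A differential operator.** Parametrize $\mathcal E_\Theta$ by $z=\sqrt r\,\Theta^{-1/2}u$, with $u$ on the unit sphere $S^{r-1}$. Let $\Delta_S$ be the spherical Laplacian, and set
$$\mathsf D=1+\frac{\Delta_S}{2r}=1+\frac12\operatorname{tr}(\Theta^{-1}\nabla_z^2)-\frac{(z\cdot\nabla_z)^2+(r-2)\,z\cdot\nabla_z}{2r}.$$
This operator is self-adjoint on the sphere. It fixes constants and annihilates spherical harmonics of degree two. Its coefficients in $z$ are affine in $\Theta^{-1}$.

Let $\mathcal D=\mathsf D_1\cdots\mathsf D_s$, where $\mathsf D_i$ acts on $z_i$. It acts on functions on the manifold
$$\mathcal I=\{(\Theta,\mathbf z):\Theta\in\mathcal O,\ \mathbf z\in\mathcal E_\Theta^s\}\cong\mathcal O\times(S^{r-1})^s.$$
Give $\mathcal I$ the product $dV$ of Lebesgue measure and the uniform probability measures. If $h$ is a smooth function of $\mathbf z$ alone, then for fixed $\mathbf z$ the function $\mathcal Dh$ is a polynomial of degree at most $s$ in $\Theta^{-1}$.

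**Lemma D.3.** *There is $\psi\in C_c^\infty(\mathcal I)$ such that $\int\psi f\,dV\ne0$, while $\int\psi\,\mathcal Dh\,dV=0$ for every smooth $h:(\mathbb R^r)^s\to\mathbb R$.*

*Proof.* Let $K=\operatorname{diag}(1,-1,\dots,-1)$. A quadratic form that vanishes at $(1,v)$ for all unit $v\in\mathbb R^{r-1}$ is a multiple of $K$. So the matrices $zz^\top$ with $z^\top Kz=0$ span a space of dimension $N-1\ge s$. Choose such vectors $z_1^0,\dots,z_s^0$ on $\mathcal E_{2I}$ with linearly independent outer products.

For $\mathbf z$ near $\mathbf z^0$, the equations $z_i^\top\Theta z_i=r$ remain independent. Thus $\mathcal I$ has local coordinates $(\mathbf z,t_1,\dots,t_{N-s})$ in which
$$\Theta=\Theta(\mathbf z)+\sum_lt_lK_l(\mathbf z),\qquad\Theta(\mathbf z^0)=2I,\qquad K_1(\mathbf z^0)=K.$$
The measure $dV$ has a smooth positive density in this chart. For a smooth $\zeta$ with compact support in the chart, define $\psi$ by
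$$\psi\,dV=(\det\Theta)^s\,\partial_{t_1}^{rs+1}\zeta\;d\mathbf z\,dt .$$
By Cramer's rule, $(\det\Theta)^s\mathcal Dh$ is a polynomial in $t_1$ of degree at most $rs$. Integration by parts gives $\int\psi\,\mathcal Dh\,dV=0$.

On the line $\Theta=2I+tK$, the function $f$ equals
$$\frac1{1+2\gamma+\gamma t}\qquad\text{or}\qquad\frac{2+t}{2(1+2\gamma+\gamma t)}.$$
Both have a pole at $t=-2-1/\gamma$, where $\det\Theta=(2+t)(2-t)^{r-1}\ne0$. So $(\det\Theta)^sf$ is not a polynomial on this line, and $\partial_{t_1}^{rs+1}[(\det\Theta)^sf]$ is nonzero somewhere in the chart. Take $\zeta$ to be a small nonnegative bump at such a point. ∎

*Proof of Theorem 3.2.* By self-adjointness, $\int(\mathcal D\psi)h\,dV=0$ for all smooth $h(\mathbf z)$. Hence the signed measure $(\mathcal D\psi)\,dV$ has zero image under $(\Theta,\mathbf z)\mapsto\mathbf z$. The uniform measure on the sphere is balanced, so Lemma D.1 shows that $g$ is integrable on $\mathcal I$. Therefore $\int(\mathcal D\psi)g\,dV=0$. Since $\mathcal Df=f$,
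$$\Big|\int(\mathcal D\psi)(g-f)\,dV\Big|=\Big|\int\psi f\,dV\Big|>0. \tag{9}$$

For each $\Theta$, expand $\mathcal D\psi$ in products of orthonormal spherical harmonics. Because $\psi$ is smooth with compact support, the series converges uniformly, and the sum of the absolute coefficients is bounded uniformly in $\Theta$. No factor of degree two occurs.

The entries of $zz^\top-\Theta^{-1}$ are harmonics of degree two. So each factor that does occur is the density of a balanced measure of norm at most one. Lemma D.2 now bounds the left side of (9) by $C_\psi\varepsilon'$.

It follows that $\varepsilon+2M\sqrt{\tau_n}\ge2\varepsilon_0$ for a positive $\varepsilon_0$ depending only on $r,s,\gamma$. For large $n$ this gives $\varepsilon\ge\varepsilon_0$. ∎

## E Proof of Theorem 4.1 and Theorem 5.1(b)

In both theorems $z^\top\Theta_*z\le\mu$ almost surely, with $\mu=r$ for leverage score sampling. Split the sketch into independent batches of size $m=\lfloor s/6\rfloor$. The hypotheses imply $m\ge C\mu\log(2r\kappa)$.

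For a batch, put $\hat H=\frac1m\sum z_tz_t^\top+\gamma I$ and $\hat v=\frac1m\sum z_ty_t$. For Hessian estimators, use $\hat v=A^\top b$ instead. A variance calculation gives
$$\mathbb E\|H^{-1/2}(\hat H-H)x\|_2^2\le\frac\mu m\|x\|_H^2,\qquad \mathbb E\|H^{-1/2}(\hat v-A^\top b)\|_2^2\le\frac\mu m\|b\|_2^2. \tag{10}$$
Call a batch *good* if $H/2\preceq\hat H\preceq2H$. By the matrix Chernoff inequality (Tropp, 2012), a batch fails to be good with probability at most $2re^{-m/(8\mu)}$. For a random matrix $R$, write
$$\|R\|_\star^2=\sup_{\|u\|_2=1}\mathbb E\|H^{1/2}RH^{1/2}u\|_2^2 .$$

**Lemma E.1.** *Let $R,\hat H_1,\hat H_2,\hat v$ be independent, with $\|R\|_\star\le9$. Put $x_0=\hat H_1^{-1}\hat v$ and $\hat x=x_0+R(\hat v-\hat H_2x_0)$. Then*
$$\mathbb E\|\hat x-x^*\|_H^2\le C\frac\mu m\|b\|_2^2,\qquad\|\mathbb E\hat x-x^*\|_H\le C\|H^{1/2}(\mathbb ER)H^{1/2}-I\|\,\|b\|_2 .$$

*Proof.* We have $\|x^*\|_H\le\|b\|_2$ and
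$$x_0-x^*=\hat H_1^{-1}\big[(\hat v-A^\top b)+(H-\hat H_1)x^*\big].$$
When $\hat H_1$ is good, apply (10). Otherwise use $\|x_0\|_H\le\kappa\|H^{-1/2}\hat v\|_2$ and independence. This gives $\mathbb E\|x_0-x^*\|_H^2\le C(\mu/m)\|b\|_2^2$.

The residual is
$$w=\hat v-\hat H_2x_0=(\hat v-A^\top b)+H(x^*-x_0)+(H-\hat H_2)x_0.$$
Hence $\mathbb E\|H^{-1/2}w\|_2^2\le C(\mu/m)\|b\|_2^2$ and $\mathbb Ew=H(x^*-\mathbb Ex_0)$. Since $R$ is independent of $w$, the risk bound follows. So does the identity $\mathbb E\hat x-x^*=(I-(\mathbb ER)H)(\mathbb Ex_0-x^*)$, which gives the bias bound. ∎

**A nearly unbiased inverse.** Let $\tilde G$ be the sample second moment of a pilot batch, and put $\tilde H=\tilde G+\gamma I$ and $\eta=1/(3\mu)$. For the rows of a second batch, set
$$T_t=\tilde H^{-1/2}(z_tz_t^\top+\gamma I)\tilde H^{-1/2},$$
and replace $T_t$ by zero if its norm exceeds $3\mu$. Define
$$Q=\eta\,\tilde H^{-1/2}\sum_{j=0}^{m-1}(I-\eta T_j)\cdots(I-\eta T_1)\,\tilde H^{-1/2}.$$
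Always $\|Q\|\le\eta m/\gamma$. Also define
$$T(\Theta)=\tilde H^{-1/2}(\Theta^{-1}+\gamma I)\tilde H^{-1/2},\qquad\beta(\Theta)=\tilde H^{-1/2}T(\Theta)^{-1}(I-\eta T(\Theta))^m\tilde H^{-1/2}.$$
If the pilot is good, no $T_t$ is replaced. Summing the geometric series then gives
$$\mathbb E[Q\mid\text{pilot}]=H^{-1}-\beta(\Theta_*),\qquad\|H^{1/2}\beta(\Theta_*)H^{1/2}\|\le4e^{-\eta m/2}. \tag{11}$$
Moreover $(I-\eta T_t)^2\preceq I-\eta T_t$ and $\mathbb ET_t\succeq I/2$. Each factor therefore contracts the $L_2$ norm of a vector by $1-\eta/4$. By Minkowski's inequality,
$$\|Q\,\mathbf 1\{\text{pilot good}\}\|_\star\le8. \tag{12}$$

*Proof of Theorem 5.1(b).* Take $R=Q$. On a bad pilot, use $\|H^{1/2}QH^{1/2}\|\le\kappa m/\mu$. With (11) and (12), this gives $\|Q\|_\star\le9$ and $\|H^{1/2}(\mathbb EQ)H^{1/2}-I\|\le e^{-cm/\mu}$. Apply Lemma E.1. ∎

*Proof of Theorem 4.1.* Now $\mu=r$. On the fiber of the pilot rows, define
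$$F=(1-\chi_{\tilde G})f_\gamma+\chi_{\tilde G}\,(Q+\beta).$$
Let $R=\mathsf U(F)$, computed from $N-1$ rows of the sixth batch.

If $\chi_{\tilde G}(\Theta_*)\ne0$, the pilot is good and (11) applies. Otherwise $F(\Theta_*)=H^{-1}$. Hence $\mathbb E[F(\Theta_*)\mid\text{pilot}]=H^{-1}$ for every pilot, and Proposition C.2 gives $\mathbb ER=H^{-1}$. The mean identity in the proof of Lemma E.1 uses only independence, so $\hat x$ is unbiased for all $(A,b)$. It remains to show that $\|R\|_\star\le9$.

Suppose $d_{\tilde G}(\Theta)\le1/8$. On the complex ball of radius $1/9$ about $\Theta$, (3) and (2) give $\|T-I\|\le1/3$. So $\beta$ has type $(2\gamma^{-1}e^{-2\eta m/3},\,9N)$ at $\Theta$. It follows that $F$ has type $((m+4)/\gamma,2\Lambda_0)$ everywhere. By (7), on every outcome,
$$\|R\|\le(2r)^{CN}m/\gamma. \tag{13}$$

Let $\mathcal G$ be the event that
$$d_{\tilde G}(\Theta_*)=\|\Theta_*^{1/2}\tilde G\Theta_*^{1/2}-I\|_F\le1/30 .$$
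On $\mathcal G$ the pilot is good and spans $\mathbb R^r$. Every center $\hat\Theta$ used by $\mathsf U$ lies in the pilot fiber, so $\operatorname{tr}(\tilde G(\hat\Theta-\Theta_*))=0$. With $\Delta=\|\hat\Theta-\Theta_*\|_{\Theta_*}$, inequality (4) gives
$$\frac{\Delta^2}{1+\Delta}\le J(\Theta_*)=\operatorname{tr}\big((G-\tilde G)(\hat\Theta-\Theta_*)\big)\le\frac\Delta{30}.$$
Thus $\Delta\le1/29$. By (3), $\Theta_*$ and all the centers lie in the open convex set $\{d_{\tilde G}<1/10\}$. On that set $F-Q=\beta$, so the local form of Proposition C.2 yields
$$\|R-Q\|\le(2r)^{CN}e^{-2m/(9r)}/\gamma\qquad\text{on }\mathcal G. \tag{14}$$

To bound $\mathbb P(\mathcal G^c)$, we use the inequality of Bousquet (2002). Let $X_1,\dots,X_m$ be i.i.d. centered vectors in a Hilbert space, with $\|X_t\|\le B$ and variance at most $v$ in each unit direction. Then $\xi=\|\sum_tX_t\|$ satisfies
$$\mathbb P(\xi\ge\mathbb E\xi+x)\le\exp\Big(-\frac{x^2}{2mv+4B\,\mathbb E\xi+2Bx/3}\Big).$$
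Take $X_t=u_tu_t^\top-I$ with $u_t=\Theta_*^{1/2}z_t$. We may use $B=r$, and $\mathbb E\xi\le r\sqrt m$. We may also use $v=r$, because
$$\mathbb E(u_t^\top Ku_t)^2\le r\,\mathbb E\|Ku_t\|_2^2=r\|K\|_F^2.$$
For $m\ge Cr^2$, the choice $x=m/60$ gives $\mathbb P(\mathcal G^c)\le e^{-cm/r}$.

Combining this with (12), (13) and (14),
$$\|R\|_\star\le8+\kappa\,m\,(2r)^{CN}e^{-cm/r}.$$
The right side is at most $9$ when $m\ge C(r^3\log(2r)+r\log\kappa)$. Lemma E.1 completes the proof. ∎

## F Proof of Theorem 5.1(a)

Let $1<t<t_1:=\min(2,\mu-r+1)$. Let $\pi_t$ put mass $t/\mu$ on $\sqrt{\mu/2}\,e_1$ and divide the remaining mass equally among $e_2,\dots,e_r$. If $r=1$, put the remaining mass at $0$. Each coordinate direction has mass greater than $1/\mu$.

Build $\sqrt nA$ by repeating these vectors with frequencies $\pi_t+O(r/n)$, in uniformly random order. For large $n$, the coherence is at most $\mu$ and $\|A\|\le1$. Also $G$ is diagonal, and $G_{11}\to t/2$. Choose $b$ as in Appendix D. Then $\|b\|_2\le1$ and
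$$x_1^*\to c_0+\frac{c_1}{t+2\gamma},$$
where $(c_0,c_1)=(1,-2\gamma)$ in the classic case and $(0,1)$ in the Hessian case.

Suppose that $M$-bounded estimators with bias at most $\varepsilon$ exist for infinitely many $n$. As in Lemma D.1, the sampling law dominates $1-o(1)$ times the law with distinct indices and rows drawn from $\pi_t^{\otimes s}$. So (8) applies. The averaged estimators $g_n$ are functions on a fixed finite set, and (8) at one value of $t$ shows that they are uniformly bounded. Pass to a subsequential limit $g$. Then $q(t)=\int g\,d\pi_t^{\otimes s}$ is a polynomial of degree at most $s$. By continuity, on all of $[1,t_1]$,
$$\int g^2\,d\pi_t^{\otimes s}\le M^2,\qquad\Big|q(t)-c_0-\frac{c_1}{t+2\gamma}\Big|\le\varepsilon .$$
The function $1/(t+2\gamma)$ has positive uniform distance from the polynomials of degree at most $s$ on this interval. This proves the first claim.

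Now let $\mu\ge r+1$, so that $t_1=2$. For complex $t$, Cauchy–Schwarz with respect to $\pi_1^{\otimes s}$ gives
$$|q(t)|\le M\Big(1+\frac{|t-1|^2}{\mu-1}\Big)^{s/2}\le Me^{s|t-1|^2/\mu}.$$
Put $h(t)=(t+2\gamma)(q(t)-c_0)-c_1$. Then $|h|\le C_\gamma\varepsilon$ on $[1,2]$, and $|h|\le C_\gamma Me^{C_\gamma s/\mu}$ on the circle $|t|=3+2\gamma$.

Let $\theta\in(0,1)$ be the harmonic measure of $[1,2]$ at the point $-2\gamma$, in the disc $|t|<3+2\gamma$ slit along $[1,2]$. It depends only on $\gamma$. The two-constants theorem (Ransford, 1995) gives
$$|c_1|=|h(-2\gamma)|\le(C_\gamma\varepsilon)^\theta\big(C_\gamma Me^{C_\gamma s/\mu}\big)^{1-\theta}.$$
Solving for $\varepsilon$ proves the second claim. ∎
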